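\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemdef}[theorem]{Lemma and Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\A}{\mathbf{A}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\LF}{(\mathcal{LF})}
\newcommand{\LB}{(\mathcal{LB})}
\newcommand{\KK}{(\mathcal{K})}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{Injective and flat dimensions of semitopological $\LF$ modules}
\author{Claude}
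\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E$ be a locally convex module over a Noetherian real or complex algebra, and let $E'$ be its dual. Under a closed range hypothesis $\KK$, Bourl\`es proved that $E$ is flat if $E'$ is injective, and that $E'$ is $1$-injective if $E$ is flat. We compare the flat dimension of $E$ with the injective dimension of $E'$, without $\KK$, whenever one of the two spaces is an $\LF$ space. If that space is weakly acyclic, for instance strict, the result is $\fd E\leq \id E'\leq \fd E+2$. Thus the first implication survives, and the second holds with $2$ in place of $1$. The gaps $0$, $1$ and $2$ all occur for nuclear strict $\LF$ spaces. For other $\LF$ spaces a correction term appears, and it is unavoidable: every $\LF$ space which is not weakly acyclic gives rise to a counterexample, and for complete $\LB$ spaces the two dimensions can be prescribed independently.
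\end{abstract}

\sloppy

\section{Introduction}

Over the ring of differential operators with constant coefficients on $\mathbb{R}^{n}$, each of the pairs $(\mathcal{D},\mathcal{D}')$, $(\mathcal{S},\mathcal{S}')$ and $(\mathcal{E}',\mathcal{E})$ consists of a flat module and an injective one, by the work of Ehrenpreis \cite{Ehrenpreis}, Malgrange \cite{Malgrange} and Palamodov \cite{Palamodov-book}. Flatness of a module is equivalent to injectivity of its \emph{algebraic} dual, by Lambek's argument \cite{Lambek}. For the topological dual, the closest earlier result is the main theorem of Bourl\`es (\cite{Bourles}, \S 3): injectivity of $E'$ implies flatness of $E$, which in turn implies $1$-injectivity of $E'$, provided that the pair $(E,E')$ is $\KK$. This hypothesis says that a matrix over the ring has closed image on $E$ exactly when it has closed image on $E'$. It holds if $E$ is a Fr\'echet space or the dual of a reflexive one. The case of $\LF$ spaces, such as $\mathcal{D}(\Omega)$, is left open in \cite{Bourles}. A preprint of that paper was discussed by Shankar \cite{Shankar}.

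We treat all $\LF$ spaces, without assuming $\KK$ (Theorem \ref{th-main}). For the weakly acyclic ones, which include all strict $\LF$ spaces, we obtain
\[
\fd E\leq \id E'\leq \fd E+2,
\]
and we determine what must be added to flatness to get injectivity (Theorem \ref{th-converse}). Theorem \ref{th-sharp} shows that both bounds are attained and that weak acyclicity is needed. Our main tool is the theory of the functor $\Proj^{1}$, due to Palamodov \cite{Palamodov-hom} and Retakh \cite{Retakh} and developed by Vogt \cite{Vogt} and Wengenroth \cite{Wengenroth}.

\section{Preliminaries}

\begin{notation}
Throughout, $\kk$ is $\mathbb{R}$ or $\mathbb{C}$, and $\A$ is a left Noetherian $\kk$-algebra, possibly with zero divisors. We denote by $(E,E')$ a dual pair in which $E$ is a right $\A$-module, $E'$ is a left $\A$-module, and $\langle x\,a,x'\rangle=\langle x,a\,x'\rangle$ for all $a\in\A$. Flat and injective dimensions are written $\fd$ and $\id$; both are $-\infty$ for the zero module.
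\end{notation}

The multiplications by elements of $\A$ are thus weakly continuous, i.e., the two modules are \emph{semitopological}. The multiplications are then also continuous for the Mackey topologies.

A finitely generated left $\A$-module $M$ has a free resolution
\begin{equation}
\cdots\longrightarrow \A^{1\times k_{2}}\overset{\bullet P_{2}}{\longrightarrow}\A^{1\times k_{1}}\overset{\bullet P_{1}}{\longrightarrow}\A^{1\times k_{0}}\longrightarrow M\longrightarrow 0, \label{res}
\end{equation}
where the $P_j$ are matrices over $\A$. It gives two complexes, each the transpose of the other:
\begin{equation}
\cdots\longrightarrow E^{1\times k_{2}}\overset{\bullet P_{2}}{\longrightarrow}E^{1\times k_{1}}\overset{\bullet P_{1}}{\longrightarrow}E^{1\times k_{0}}\longrightarrow 0, \label{tor}
\end{equation}
\begin{equation}
0\longrightarrow (E')^{k_{0}}\overset{P_{1}\bullet}{\longrightarrow}(E')^{k_{1}}\overset{P_{2}\bullet}{\longrightarrow}(E')^{k_{2}}\longrightarrow\cdots. \label{ext}
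\end{equation}
They compute $\Tor_{j}(E,M)$ and $\Ext^{j}(M,E')$ respectively. One has $\fd E\leq n$ (resp.\ $\id E'\leq n$) if and only if the former (resp.\ the latter) vanishes for all $j>n$ and all such $M$. It suffices to test $j=n+1$ and cyclic $M$. The module $E'$ is \emph{$n$-injective} in the sense of \cite{Bourles} when (\ref{ext}) is always exact at $(E')^{k_{n+1}}$, that is, when $\id E'\leq n$.

An \emph{$\LF$ space} is a Hausdorff locally convex inductive limit $X$ of an increasing sequence of Fr\'echet spaces $X_{n}$ with continuous inclusions. We call $(X_n)$ a \emph{defining sequence} and its terms \emph{steps}. The space is \emph{strict} if the inclusions can be taken to be topological embeddings, and is an \emph{$\LB$ space} if the steps can be taken to be Banach spaces. An $\LF$ space is barrelled, so it carries its Mackey topology. If $N\subset X$ is a closed subspace, then $X/N$ is an $\LF$ space with steps $X_{n}/(N\cap X_{n})$. We write $N^{\flat}$ for the $\LF$ space with steps $N\cap X_{n}$; its topology may be finer than the induced one. Closedness in $X'$ refers to $\sigma(X',X)$, and $(\cdot)^{0}$ denotes the polar.

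For a projective sequence of vector spaces $V_{n}$ with maps $\rho:V_{n+1}\to V_{n}$, the kernel and the cokernel of
\[
\textstyle\prod_n V_{n}\longrightarrow\prod_n V_{n},\qquad (v_{n})\mapsto (v_{n}-\rho\,v_{n+1}),
\]
are denoted by $\Proj V_{n}$ and $\Proj^{1}V_{n}$. We use the following known results.

\begin{lemma}\label{lem-known}
(i) A continuous linear map from a Fr\'echet space to an $\LF$ space maps continuously into some step. A continuous linear bijection between $\LF$ spaces is an isomorphism (Grothendieck; see \cite{MV}, Chap.~24).\newline
(ii) $\Proj^{1}$ is a linear functor of the pro-object defined by $(V_{n})$; in particular it does not change on passing to a subsequence. A short exact sequence of projective sequences $0\to U_n\to V_n\to W_n\to 0$ gives an exact sequence
\begin{multline*}
0\to\Proj U_{n}\to\Proj V_{n}\to\Proj W_{n}\\ \to\Proj^{1}U_{n}\to\Proj^{1}V_{n}\to\Proj^{1}W_{n}\to 0
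\end{multline*}
(\cite{Wengenroth}, \S 3.1).\newline
(iii) Let the $V_{n}$ be $\LB$ spaces, with continuous maps $\rho$ and $\Proj^{1}V_{n}=0$. Then there are bounded Banach discs $B_{n}\subset V_{n}$ and integers $m(n)\geq n$ such that $\rho(B_{n+1})\subset B_{n}$ and
\[
\im(V_{m(n)}\to V_{n})\subset \im(\Proj V_{k}\to V_{n})+B_{n}
\]
(Retakh \cite{Retakh}, Palamodov \cite{Palamodov-hom}; see \cite{Wengenroth}, Theorem 3.2.9).\newline
(iv) Given a sequence of bounded sets $S_{m}$ in a metrizable locally convex space, there are $\lambda_{m}>0$ such that $\bigcup_m\lambda_{m}S_{m}$ is bounded (\cite{Kothe}, \S 29.1).\newline
(v) The strong dual of a reflexive Fr\'echet space is a complete $\LB$ space (\cite{Kothe}, \S 29). There is a Fr\'echet--Montel space with a quotient isomorphic to $\ell^{1}$ (K\"othe and Grothendieck; see \cite{Kothe}, \S 31.5).
\end{lemma}

Let $X$ be an $\LF$ space with steps $X_{n}$, and put $D=\bigoplus_{n}X_{n}$. The \emph{standard resolution} of $X$ is the algebraically exact sequence
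\begin{equation}
0\longrightarrow D\overset{\sigma}{\longrightarrow}D\overset{\Sigma}{\longrightarrow}X\longrightarrow 0, \label{standard}
\end{equation}
where $\sigma((x_{n}))=(x_{n}-x_{n-1})$ with $x_{0}=0$, and $\Sigma((x_n))=\sum_n x_n$. Note that $\ker\sigma'=\Proj X_{n}'=X'$.

\begin{lemdef}\label{lem-dagger}
(1) The space $X^{\dagger}=\coker\sigma'=\Proj^{1}X_{n}'$ does not depend on the defining sequence, and $X\mapsto X^{\dagger}$ is a contravariant linear functor. For each closed subspace $N$ of $X$ there is an exact sequence
\begin{equation}
0\to (X/N)'\to X'\to (N^{\flat})'\to (X/N)^{\dagger}\to X^{\dagger}\to (N^{\flat})^{\dagger}\to 0. \label{six}
\end{equation}
(2) Following Palamodov \cite{Palamodov-hom}, $X$ is called \emph{weakly acyclic} if $X^{\dagger}=0$.
\end{lemdef}

\begin{proof}
(1): The first assertion follows from Lemma \ref{lem-known}(i),(ii). For (\ref{six}), apply Lemma \ref{lem-known}(ii) to the sequences $0\to (X_{n}/(N\cap X_{n}))'\to X_{n}'\to (N\cap X_{n})'\to 0$, which are exact by the Hahn--Banach theorem.
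\end{proof}

By functoriality, if $X$ is a semitopological right (resp.\ left) $\A$-module, then $X^{\dagger}$ is a left (resp.\ right) $\A$-module.

\begin{example}\label{ex-wa}
(1) Strict $\LF$ spaces are weakly acyclic, since the maps $X_{n+1}'\to X_{n}'$ are onto. This covers Fr\'echet spaces, their countable direct sums, and $\mathcal{D}(\Omega)$ for every open $\Omega\subset\mathbb{R}^{n}$.\newline
(2) So are $\LB$ spaces with reflexive Banach steps, such as $\mathcal{S}'$ and $\mathcal{E}'(\Omega)$. Here the maps $X_{n+1}'\to X_{n}'$ have norm dense image, and the Mittag-Leffler theorem applies (\cite{Wengenroth}, \S 3.2).\newline
(3) Countable direct sums of weakly acyclic $\LF$ spaces $X^{l}$ are weakly acyclic. Indeed, for the steps $\bigoplus_{l\leq n}X_{n}^{l}$, the map $\sigma$ is the direct sum of the maps $\sigma$ of the sequences $(X_{n}^{l})_{n\geq l}$, so that $(\bigoplus_l X^{l})^{\dagger}=\prod_l (X^{l})^{\dagger}$.
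\end{example}

The next lemma belongs to the regularity theory of \cite{Retakh}, \cite{Palamodov-hom} and \cite{Vogt}. We prove it in the form needed below.

\begin{lemma}\label{lem-reg}
Let $X_{1}\to X_{2}\to\cdots$ be continuous linear maps between Fr\'echet spaces, not necessarily injective, such that $\Proj^{1}X_{n}'=0$.\newline
(1) For each $n$ there is $m\geq n$ such that every $x\in X_{n}$ annihilated by $\Proj X_{k}'$ has image $0$ in $X_{m}$.\newline
(2) Suppose that $(X_{n})$ is a defining sequence of an $\LF$ space $X$. If a weakly bounded subset $S$ of $X$ is contained in a step, then $S$ is bounded in some step.
\end{lemma}

\begin{proof}
Regard $X_{n}'$ as the $\LB$ space whose steps are spanned by the polars of a basis of $0$-neighbourhoods of $X_{n}$. Take $B_{n}$ and $m(n)$ from Lemma \ref{lem-known}(iii). Each $B_{n}$ is equicontinuous by Lemma \ref{lem-known}(i). Write $g|_{n}$ for the form induced by $g$ on $X_{n}$. By homogeneity, for all $g\in X_{m(n)}'$ and $\varepsilon>0$ there is $f_{\varepsilon}\in\Proj X_{k}'$ with
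\begin{equation}
g|_{n}-f_{\varepsilon}|_{n}\in\varepsilon B_{n}. \label{approx}
\end{equation}

(1): For such an $x$ and any $g\in X_{m(n)}'$, (\ref{approx}) gives $|g|_{n}(x)|\leq\varepsilon\sup_{h\in B_{n}}|h(x)|$ for all $\varepsilon>0$. So $g|_{n}(x)=0$, and $m=m(n)$ has the required property.

(2): Let $S\subset X_{p}$. We claim that
\[
c_{n}=\sup\{|f(x)| : x\in S,\ f\in X',\ f|_{n}\in B_{n}\}
\]
is finite for some $n\geq p$. Otherwise, choose for each $n\geq p$ a form $f^{n}\in X'$ with $f^{n}|_{n}\in B_{n}$ and $\sup_{S}|f^{n}|>n$. For fixed $k$, all but finitely many $f^{n}|_{k}$ lie in $B_{k}$. The family $(f^{n})$ is therefore equicontinuous on each step, hence on $X$. Since $S$ is bounded in $X$ by Mackey's theorem, the family is uniformly bounded on $S$. This contradiction proves the claim.

Fix such an $n$, let $g\in X_{m(n)}'$, and take $f_{\varepsilon}$ as in (\ref{approx}). For $\varepsilon\leq 1$ we have $(f_{\varepsilon}-f_{1})|_{n}\in 2B_{n}$, so $\sup_{S}|f_{\varepsilon}|\leq\sup_{S}|f_{1}|+2c_{n}$. As $\varepsilon\to 0$, $f_{\varepsilon}$ tends to $g$ pointwise on $X_{n}$. Hence $g$ is bounded on $S$. Thus $S$ is weakly bounded, and so bounded, in $X_{m(n)}$.
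\end{proof}

\section{Injective dimension vs.\ flat dimension}

The following closed range lemma takes the place of $\KK$. Its first part is the classical criterion for a subspace to be well located (\cite{Palamodov-hom}, \cite{Retakh}; see also \cite{Floret}, \cite{Vogt}). The other two parts pass from the transpose back to the map, and require no reflexivity.

\begin{lemma}\label{lem-range}
Let $T:X\to Y$ be a continuous linear map between $\LF$ spaces, with $Y$ weakly acyclic.\newline
(1) If $\im T$ is closed, then $X/\ker T$ is weakly acyclic and $(\ker T)^{0}/\im T'\cong (Y/\im T)^{\dagger}$.\newline
(2) If $\im T'$ is closed, then $Y/\overline{\im T}$ is weakly acyclic.\newline
(3) If $\im T'$ is closed and $X/\ker T$ is weakly acyclic, then $\im T$ is closed.
\end{lemma}

\begin{proof}
The closure of $\im T'$ is $(\ker T)^{0}=(X/\ker T)'$. Replacing $X$ by $X/\ker T$, we may assume that $T$ is injective; then $\im T'$ is closed if and only if $T'$ is onto. Put $N=\overline{\im T}$. By Lemma \ref{lem-known}(i), we may choose the steps so that $T$ maps $X_{n}$ continuously into $Y_{n}$.

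(1): The map $T:X\to N^{\flat}$ is a continuous bijection, hence an isomorphism. Both assertions follow from (\ref{six}) for $N\subset Y$, since $Y^{\dagger}=0$.

(2): Let $L_{n}$ be the closure of $T(X_{n})$ in $Y_{n}$, so that $L_{n}\subset L_{n+1}$. We first check that the restriction map
\begin{equation}
Y'\longrightarrow\Proj L_{n}' \label{restr}
\end{equation}
is onto. If $(g_{n})\in\Proj L_{n}'$, the forms $g_{n}\circ T$ define an element of $X'$, which equals $f\circ T$ for some $f\in Y'$. Then $f=g_{n}$ on $T(X_{n})$, and so on $L_{n}$.

Now apply Lemma \ref{lem-known}(ii) to $0\to (Y_{n}/L_{n})'\to Y_{n}'\to L_{n}'\to 0$. As (\ref{restr}) is onto and $Y^{\dagger}=0$, we get $\Proj^{1}(Y_{n}/L_{n})'=0$. An element of $\Proj (Y_{n}/L_{n})'$ is a continuous form on $Y$ which vanishes on $\im T$, hence on $N$. Lemma \ref{lem-reg}(1), applied to the spaces $Y_{n}/L_{n}$, therefore gives for each $n$ an $m\geq n$ with
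\begin{equation}
L_{n}\subset N\cap Y_{n}\subset L_{m}. \label{sandwich}
\end{equation}
These inclusions are continuous, so $(L_{n})$ is a defining sequence of $N^{\flat}$. By (\ref{restr}), the map $Y'\to (N^{\flat})'$ is onto, and (\ref{six}) yields $(Y/N)^{\dagger}=0$.

(3): By (\ref{sandwich}), it suffices to show that $L_{n}\subset\im T$ for each $n$. Let $W$ be the vector space $X_{n}$ with the metrizable topology induced by $T:X_{n}\to Y_{n}$. Since $T'$ is onto, every bounded subset of $W$ is weakly bounded in $X$. By Lemma \ref{lem-reg}(2), it is bounded in some $X_{m}$ with $m\geq n$.

A single $m$ works for all bounded subsets of $W$. If not, choose for each $m\geq n$ a set $S_{m}$ which is bounded in $W$ and unbounded in $X_{m}$. By Lemma \ref{lem-known}(iv), some union $\bigcup_m\lambda_{m}S_{m}$ is bounded in $W$. It is bounded in no step, a contradiction.

The inclusion $W\to X_{m}$ thus preserves bounded sets, and it is continuous because $W$ is metrizable. Let $y\in L_{n}$, and take $x_{j}\in X_{n}$ with $Tx_{j}\to y$ in $Y_{n}$. The sequence $(x_{j})$ is Cauchy in $W$, so it converges in $X_{m}$ to some $x$. As $Y$ is Hausdorff, $Tx=y$.
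\end{proof}

\begin{notation}
Let $C$ be a complex of $\LF$ spaces with continuous differentials $\delta_{j}:C_{j}\to C_{j-1}$ $(j\in\mathbb{Z})$. We write $H_{j}(C)=\ker\delta_{j}/\im\delta_{j+1}$ and $H^{j}(C')=\ker\delta_{j+1}'/\im\delta_{j}'$, and define $H^{j}(C^{\dagger})$ in the same way from the maps $\delta_{j}^{\dagger}$. No closures are taken.
\end{notation}

Taking polars shows that
\begin{equation}
H^{j}(C')=0\ \Longrightarrow\ \im\delta_{j}'\text{ is closed and }\overline{\im\delta_{j+1}}=\ker\delta_{j}, \label{polar1}
\end{equation}
\begin{equation}
H_{j}(C)=0\ \Longrightarrow\ \im\delta_{j+1}\text{ is closed and }H^{j}(C')=(\ker\delta_{j})^{0}/\im\delta_{j}'. \label{polar2}
\end{equation}

\begin{lemma}\label{lem-complex}
Let $C$ be a complex of $\LF$ spaces and let $i\in\mathbb{Z}$.\newline
(1) If $H^{j}(C')=0$ and $H^{j-1}(C^{\dagger})=0$ for $j=i,i+1,i+2$, then $H_{i}(C)=0$.\newline
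(2) If $H_{j}(C)=0$ for $j=i,i-1,i-2$ and $H^{i-2}(C^{\dagger})=0$, then $H^{i}(C')=0$.
\end{lemma}

\begin{proof}
Assume first that all $C_{j}$ are weakly acyclic.

(1): By (\ref{polar1}) for $j=i+2$ and Lemma \ref{lem-range}(2), the space $C_{i+1}/\overline{\im\delta_{i+2}}$ is weakly acyclic. By (\ref{polar1}) for $j=i+1$, this space is $C_{i+1}/\ker\delta_{i+1}$, and $\im\delta_{i+1}'$ is closed. Lemma \ref{lem-range}(3) now shows that $\im\delta_{i+1}$ is closed. By (\ref{polar1}) for $j=i$, it equals $\ker\delta_{i}$.

(2): Since $H_{i-2}(C)=0$, the image of $\delta_{i-1}$ is closed, and $C_{i-1}/\ker\delta_{i-1}$ is weakly acyclic by Lemma \ref{lem-range}(1). Since $H_{i-1}(C)=0$, we have $\im\delta_{i}=\ker\delta_{i-1}$. Lemma \ref{lem-range}(1), applied to $\delta_{i}$, then gives $\im\delta_{i}'=(\ker\delta_{i})^{0}$. By (\ref{polar2}) for $j=i$, $H^{i}(C')=0$.

Consider now the general case. The hypotheses and conclusions involve only the $C_{j}$ with $|j-i|\leq 3$, so we may replace the others by $0$. Working downwards from $j=i+3$ and using Lemma \ref{lem-known}(i), choose steps $C_{j,n}$ such that $\delta_{j}$ maps $C_{j,n}$ continuously into $C_{j-1,n}$. The spaces $D_{j}=\bigoplus_{n}C_{j,n}$ form a complex $D$, and (\ref{standard}) gives exact sequences of complexes
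\[
0\to D\overset{\sigma}{\to}D\to C\to 0,\qquad 0\to C'\to D'\overset{\sigma'}{\to}D'\to C^{\dagger}\to 0 .
\]
Let $R$ be the cone of $\sigma$, i.e., $R_{j}=D_{j}\oplus D_{j-1}$ with differential $(u,v)\mapsto(\delta u+\sigma v,-\delta v)$. The first sequence shows that $H_{j}(R)\cong H_{j}(C)$. The second shows that $C'$ is a subcomplex of $R'$ with $H^{j}(R'/C')\cong H^{j-1}(C^{\dagger})$. Hence there are exact sequences
\begin{equation}
H^{j-2}(C^{\dagger})\longrightarrow H^{j}(C')\longrightarrow H^{j}(R')\longrightarrow H^{j-1}(C^{\dagger}). \label{les}
\end{equation}
The $R_{j}$ are countable direct sums of Fr\'echet spaces, so the case already treated applies to $R$. In (1), (\ref{les}) gives $H^{j}(R')=0$ for $j=i,i+1,i+2$, whence $H_{i}(C)\cong H_{i}(R)=0$. In (2) we obtain $H^{i}(R')=0$, and (\ref{les}) gives $H^{i}(C')=0$.
\end{proof}

\begin{theorem}\label{th-main}
(1) If $E$ is an $\LF$ space with dual $E'$, then
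\[
\fd E\leq\max\{\id E',\ \id E^{\dagger}+1\},\qquad \id E'\leq\max\{\fd E,\ \id E^{\dagger}\}+2 .
\]
(2) If $E'$ is an $\LF$ space with dual $E$, then
\[
\fd E\leq\max\{\id E',\ \fd (E')^{\dagger}-2\},\qquad \id E'\leq\max\{\fd E+2,\ \fd (E')^{\dagger}+1\}.
\]
(3) If one of $E$, $E'$ is a weakly acyclic $\LF$ space and the other is its dual, then
\begin{equation}
\fd E\leq\id E'\leq\fd E+2. \label{main}
\end{equation}
In particular, in this case $E$ is flat if $E'$ is injective, and $E'$ is $2$-injective if $E$ is flat.
\end{theorem}

\begin{proof}
Let $M$ be a finitely generated left $\A$-module with resolution (\ref{res}). We put $\Tor_j=\Ext^j=0$ for $j<0$.

(1): Let $C$ be the complex (\ref{tor}), with $C_{j}=E^{1\times k_{j}}$. Then
\[
H_{j}(C)=\Tor_{j}(E,M),\quad H^{j}(C')=\Ext^{j}(M,E'),\quad H^{j}(C^{\dagger})=\Ext^{j}(M,E^{\dagger}),
\]
the last equality holding because the functor $\dagger$ is additive. If $i>\id E'$ and $i-1>\id E^{\dagger}$, Lemma \ref{lem-complex}(1) gives $\Tor_{i}(E,M)=0$. If $i-2>\fd E$ and $i-2>\id E^{\dagger}$, Lemma \ref{lem-complex}(2) gives $\Ext^{i}(M,E')=0$.

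(2): Let $C$ be the complex (\ref{ext}), with $C_{-j}=(E')^{k_{j}}$. Then $H_{-j}(C)=\Ext^{j}(M,E')$, $H^{-j}(C')=\Tor_{j}(E,M)$ and $H^{-j}(C^{\dagger})=\Tor_{j}((E')^{\dagger},M)$. We apply Lemma \ref{lem-complex} with $i=-t$. If $t>\id E'$ and $t+2>\fd (E')^{\dagger}$, its part (2) gives $\Tor_{t}(E,M)=0$. If $t-2>\fd E$ and $t-1>\fd (E')^{\dagger}$, its part (1) gives $\Ext^{t}(M,E')=0$.

(3): The terms containing $\dagger$ in (1), resp.\ (2), are equal to $-\infty$.
\end{proof}

\begin{remark}\label{rem-K}
(1) By Example \ref{ex-wa}, (\ref{main}) holds for $(\mathcal{D}(\Omega),\mathcal{D}'(\Omega))$, for every open set $\Omega\subset\mathbb{R}^n$ and every left Noetherian algebra of differential operators with smooth coefficients on $\Omega$.\newline
(2) For a pair which is $\KK$, the argument of \cite{Bourles} works in every degree and gives $\fd E\leq\id E'\leq\fd E+1$. Indeed, (\ref{polar1}) and (\ref{polar2}) hold for the complex (\ref{tor}) of any dual pair. Together with $\KK$, they show that $H^{i}(C')=H^{i+1}(C')=0$ implies $H_{i}(C)=0$, and that $H_{i}(C)=H_{i-1}(C)=0$ implies $H^{i}(C')=0$.
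\end{remark}

For a nonzero flat module, (\ref{main}) leaves three possible values of $\id E'$. They can be told apart within $E$. Let $I=\A a_{1}+\cdots+\A a_{r}$ be a left ideal, and let $T:E^{1\times r}\to E$ be the map $x\mapsto\sum_l x_{l}\,a_{l}$, whose image is $EI$. When $E$ is flat, $E\otimes_{\A}I=E^{1\times r}/\ker T$, and we give this space the quotient topology.

\begin{theorem}\label{th-converse}
Let $E$ be a weakly acyclic $\LF$ space with dual $E'$.\newline
(1) If $E$ is flat, then $\Ext^{2}(\A/I,E')\cong (E\otimes_{\A}I)^{\dagger}$ for every left ideal $I$. In this case $E'$ is $1$-injective if and only if all the spaces $E\otimes_{\A}I$ are weakly acyclic.\newline
(2) $E'$ is injective if and only if $E$ is flat and, for every left ideal $I$, the subspace $EI$ is closed and $E/EI$ is weakly acyclic.
\end{theorem}

\begin{proof}
By Theorem \ref{th-main}(3), we may assume throughout that $E$ is flat. Resolve $M=\A/I$ so that the complex $C$ of (\ref{tor}) has $\delta_{1}=T$. Then $H_{j}(C)=0$ for $j\geq 1$.

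(1): By (\ref{polar2}) and Lemma \ref{lem-range}(1),
\[
\Ext^{2}(\A/I,E')=(\ker\delta_{2})^{0}/\im\delta_{2}'\cong (C_{1}/\im\delta_{2})^{\dagger}=(E\otimes_{\A}I)^{\dagger}.
\]

(2): By (\ref{polar2}), $\Ext^{1}(\A/I,E')=(\ker T)^{0}/\im T'$. When $EI$ is closed, this is isomorphic to $(E/EI)^{\dagger}$ by Lemma \ref{lem-range}(1). It remains to show that $EI$ is closed when $E'$ is injective. In that case $\im T'=(\ker T)^{0}$ is closed, and $E^{1\times r}/\ker T$ is weakly acyclic by (1). So Lemma \ref{lem-range}(3) applies.
\end{proof}

\section{Sharpness}

\begin{notation}
In this section $\A=\kk[t_{1},\dots,t_{d}]$ with $d\geq 1$, and $\kk$ is regarded as the module $\A/(t_{1},\dots,t_{d})$.
\end{notation}

All our examples are syzygies of complexes of $\LF$ spaces, formed by means of the Koszul resolution.

\begin{lemma}\label{lem-syzygy}
Let $C$ be a nonzero complex of $\LF$ spaces concentrated in degrees $0,\dots,d$. There is a semitopological $\A$-module $E$, whose underlying space is a countable direct sum of copies of the $C_{j}$, such that
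\begin{align*}
\fd E&=\max\left(\{0\}\cup\{j : H_{j}(C)\neq 0\}\right),\\
\id E'&=\max\left(\{0\}\cup\{j : H^{j}(C')\neq 0\}\right).
\end{align*}
\end{lemma}

\begin{proof}
For a vector space $V$ of at most countable dimension and an $\LF$ space $X$, we topologize $V\otimes_{\kk}X$ as the direct sum of copies of $X$ indexed by a basis of $V$. The tensor product of a linear map between such spaces $V$ with a continuous linear map is then continuous. Let $K$ be the Koszul resolution of $\kk$, with $K_{p}=\A\otimes_{\kk}\Lambda^{p}\kk^{d}$ for $0\leq p\leq d$. The total complex $G=K\otimes_{\kk}C$ consists of $\LF$ spaces which are semitopological free $\A$-modules. Put
\[
E=\coker(G_{d+1}\to G_{d}).
\]

As a complex of vector spaces, $K$ is the direct sum of $\kk$, in degree $0$, and of the cone of the identity of the graded space $B$ of its boundaries. So $G$ is the topological direct sum of $C$ and of the cone of the identity of $W=B\otimes_{\kk}C$. This cone has terms $W_{j}\oplus W_{j-1}$ and differential $(u,v)\mapsto(\delta u+v,-\delta v)$. In the coordinates $(u,w)=(u,\delta u+v)$, the differential becomes $(u,w)\mapsto(w,0)$. Since $C_{j}=0$ for $j>d$, it follows that
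\[
E\cong C_{d}\oplus W_{d-1}=C_{d}\oplus\bigoplus_{p=0}^{d-1}B_{p}\otimes_{\kk}C_{d-1-p}
\]
as a locally convex space. Here $B_{p}\neq 0$ for $0\leq p\leq d-1$, so $E\neq 0$. It also follows that
\[
\cdots\longrightarrow G_{d+1}\longrightarrow G_{d}\longrightarrow E\longrightarrow 0
\]
is a free resolution which splits as a sequence of locally convex spaces. Its transpose $0\to E'\to G_{d}'\to G_{d+1}'\to\cdots$ is therefore exact. This is an injective resolution, because $G_{j}'=\bigoplus_{p}\Hom_{\kk}(K_{p},C_{j-p}')$ and the functor
\[
M\mapsto\Hom_{\A}(M,\Hom_{\kk}(K_{p},V))=\Hom_{\kk}(K_{p}\otimes_{\A}M,V)
\]
is exact for every vector space $V$.

For every module $M$ and every $i\geq 1$, these two resolutions and the K\"unneth formula over $\kk$ give
\begin{align*}
\Tor_{i}(E,M)&=H_{d+i}\left((K\otimes_{\A}M)\otimes_{\kk}C\right)\\
&\cong\bigoplus_{p=0}^{d}\Tor_{p}(\kk,M)\otimes_{\kk}H_{d+i-p}(C),\\
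\Ext^{i}(M,E')&=H^{d+i}\left(\Hom_{\kk}(K\otimes_{\A}M,C')\right)\\
&\cong\bigoplus_{p=0}^{d}\Hom_{\kk}\left(\Tor_{p}(\kk,M),H^{d+i-p}(C')\right).
\end{align*}
For $M=\kk$, all the spaces $\Tor_{p}(\kk,M)=\Lambda^{p}\kk^{d}$ are nonzero. Hence $\Tor_{i}(E,-)$ vanishes if and only if $H_{j}(C)=0$ for all $j\geq i$, and $\Ext^{i}(-,E')$ vanishes if and only if $H^{j}(C')=0$ for all $j\geq i$.
\end{proof}

We also need a space which is not weakly acyclic and has nuclear steps. The following one is of a well-known type (compare \cite{GN}, B.13.15).

\begin{example}\label{ex-Q}
Let $\omega=\kk^{\mathbb{N}}$, and let $s\subset\omega$ be the Fr\'echet space of rapidly decreasing sequences. The nuclear Fr\'echet spaces $Q_{n}=\prod_{j\leq n}\omega\times\prod_{j>n}s$ define an $\LF$ space $Q$, which is properly and continuously included in $Z=\prod_{j\geq 1}\omega$.

To see that $Q^{\dagger}\neq 0$, let $f_{n}\in Q_{n}'$ be the sum of the coordinates in the factor of index $n+1$. Suppose that $f_{n}=g_{n}-g_{n+1}|_{Q_{n}}$ for all $n$, with $g_{n}\in Q_{n}'$. Then $g_{1}=f_{1}+\cdots+f_{n}+g_{n+1}$ on $Q_{1}$. On the factor of index $n+1$ this reads $g_{1}=f_{n}+g_{n+1}$. There $g_{n+1}$ depends on finitely many coordinates, since it is continuous on $\omega$, whereas $f_n$ does not. So $g_{1}$ is nonzero on infinitely many factors of the product $Q_{1}$, which contradicts its continuity.
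\end{example}

\begin{theorem}\label{th-sharp}
(1) Let $r\geq 0$, $e\in\{0,1,2\}$ and $d\geq r+e$. There is a semitopological $\A$-module $E$ which is a countable direct sum of nuclear Fr\'echet spaces, with $\fd E=r$ and $\id E'=r+e$.\newline
(2) Let $X$ be an $\LF$ space, and let $\mathcal{C}_{X}$ be the class of countable direct sums of copies of $X$ and of Fr\'echet spaces. If $X$ is weakly acyclic, then (\ref{main}) holds for every semitopological module $E$ in $\mathcal{C}_{X}$. If it is not, then for every $d\geq 2$ the class $\mathcal{C}_{X}$ contains a flat semitopological $\A$-module $E$ with $\id E'=d$.\newline
(3) Let $r,r'\geq 0$ be arbitrary and $d\geq\max\{r+1,r'\}$. There is a semitopological $\A$-module $E$ which is a complete $\LB$ space, with $\fd E=r$ and $\id E'=r'$.
\end{theorem}

\begin{proof}
In each case we apply Lemma \ref{lem-syzygy} to a suitable complex $C$.

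(1): For $e=0$, take $\kk$ in degree $r$. For $e=1$, take the inclusion $s\to\omega$ in degrees $r+1,r$. It is injective and not onto, and its transpose is not onto. For $e=2$, compose the standard resolution (\ref{standard}) of the space $Q$ of Example \ref{ex-Q} with the inclusion $Q\to Z$. This gives a complex
\[
\textstyle\bigoplus_n Q_{n}\overset{\sigma}{\longrightarrow}\bigoplus_n Q_{n}\longrightarrow Z,
\]
which we place in degrees $r+2,r+1,r$. Its only nonzero homology is $H_{r}(C)=Z/Q$, while $H^{r+2}(C')=Q^{\dagger}\neq 0$.

(2): The first assertion follows from Example \ref{ex-wa} and Theorem \ref{th-main}(3). For the second, place the standard resolution $D\to D\to X$ in degrees $d,d-1,d-2$. This complex is exact, and $H^{d}(C')=X^{\dagger}\neq 0$.

(3): By Lemma \ref{lem-known}(v), there is an exact sequence of Fr\'echet spaces
\begin{equation}
0\longrightarrow N\longrightarrow F\overset{q}{\longrightarrow}\ell^{1}\longrightarrow 0 \label{montel}
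\end{equation}
in which $F$, and hence $N$, is a Montel space. The strong duals $F'$ and $N'$ are complete $\LB$ spaces, and $0\to\ell^{\infty}\to F'\to N'\to 0$ is algebraically exact. Restricting $q'$ to $c_{0}$ gives a complex
\begin{equation}
0\longrightarrow c_{0}\longrightarrow F'\longrightarrow N'\longrightarrow 0. \label{c0}
\end{equation}
Its only nonzero homology is $\ell^{\infty}/c_{0}$, at $F'$. By reflexivity of $F$ and $N$, its transpose is the exact sequence (\ref{montel}). By (\ref{polar1}), the image of $c_{0}$ is dense in $q'(\ell^{\infty})$, so it is not closed. Since the transpose of $c_{0}\to F'$ is onto, Lemma \ref{lem-range}(3) shows that $F'$ is not weakly acyclic.

Let $C$ be the direct sum of the following complexes:
\begin{itemize}
\item $\kk$ in degree $0$;
\item if $r\geq 1$, the complex (\ref{c0}) in degrees $r+1,r,r-1$;
\item if $r'=1$, the inclusion $\ell^{1}\to\ell^{2}$ in degrees $1,0$;
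\item if $r'\geq 2$, the standard resolution $D\to D\to F'$, formed with Banach steps, in degrees $r',r'-1,r'-2$.
\end{itemize}
The highest nonzero homology of $C$ lies in degree $r$, and the highest nonzero cohomology of $C'$ lies in degree $r'$. The resulting module is a countable direct sum of complete $\LB$ spaces, hence a complete $\LB$ space.
\end{proof}

\section{Concluding remarks}

On weakly acyclic $\LF$ spaces, the two halves of the theorem of \cite{Bourles} behave differently once $\KK$ is dropped. Injectivity of $E'$ still implies flatness of $E$. Flatness of $E$ implies $2$-injectivity of $E'$ and no more: Theorem \ref{th-sharp}(1) gives a flat nuclear strict $\LF$ module over $\kk[t_{1},t_{2}]$ whose dual is not $1$-injective. By Remark \ref{rem-K}(2), this pair is not $\KK$, so Theorem \ref{th-main}(3) could not have been obtained by verifying that hypothesis. The failure of the closed range theorem for single operators between strict $\LF$ spaces is itself classical, since it comes from closed subspaces which are not well located (see \cite{Floret}).

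Completeness is no substitute for weak acyclicity. By Theorem \ref{th-sharp}(3), there is a complete $\LB$ module over $\kk[t_{1},t_{2}]$ which has an injective dual and is not flat. On the other hand, $\KK$ does not imply weak acyclicity, as the dual $F'$ of the reflexive Fr\'echet space in (\ref{montel}) shows; such pairs are covered by Remark \ref{rem-K}(2).

For a Fr\'echet module, Theorem \ref{th-converse}(2) says that $E'$ is injective exactly when $E$ is flat and all the subspaces $EI$ are closed. This special case and Remark \ref{rem-K}(2) need only the methods of \cite{Bourles}. We claim no novelty for them, and they may overlap with \cite{Shankar}, whose text was not available to us.

\end{document}
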